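\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}
\title{Solving a linear program by pure Newton steps\\ on a single convex function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the pure Newton method, with unit steps and without regularization, line search or parameter schedule, solves linear programs in polynomially many iterations when it is applied to a suitable merit function. The function is convex, twice continuously differentiable and finite on the whole space, and its zeros are exactly the primal-dual optimal solutions. For a program in $n$ variables that has an optimal solution, and from any starting point, all optimality conditions hold to accuracy $\epsilon$ after $O(n\log(D/\epsilon))$ iterations, where $D$ is the initial error. The hidden constant is absolute: the bound involves no condition number and needs neither an interior point nor a bounded optimal set. A normalized homogeneous formulation covers infeasible and unbounded programs. The same construction gives $O(\nu\log(D/\epsilon))$ iterations for every solvable conic system with barrier parameter $\nu$, including the optimality conditions of convex quadratic and semidefinite programs. We also prove a matching lower bound for linear inequalities. For every homogeneous convex merit function of the slacks in a natural class, either one Newton step can destroy arbitrarily high accuracy, or the number of iterations per digit grows linearly with the number of inequalities.
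\end{abstract}

\section{Introduction}\label{sec:intro}
Our subject is the standard-form pair of linear programs
\begin{align}
&\min\; c^Tx &&\text{subject to}\quad Ax=b,\quad x\ge0, \tag{P}\label{eq:P}\\
&\max\; b^T\lambda &&\text{subject to}\quad A^T\lambda+s=c,\quad s\ge0, \tag{D}\label{eq:D}
\end{align}
with data $b\in\R^m$, $c\in\R^n$ and a matrix $A\in\R^{m\times n}$ of rank $m<n$. We ask whether this pair can be solved efficiently by writing down one smooth convex function on the whole space and running Newton's method on it.

\paragraph{Historical overview.} Khachiyan~\cite{Kh} proved that linear programs can be solved in polynomial time, and Karmarkar~\cite{Ka} started the modern theory of interior point methods. Renegar~\cite{Re} showed that $O(\sqrt n\,L)$ Newton steps suffice for data of encoding length $L$. Nesterov and Nemirovskii~\cite{NN} extended the theory to convex cones, and self-dual embeddings \cite{XHY,YTM} removed the need for a feasible starting point. In path-following methods Newton's method is applied to a changing problem, and the iterates must be kept near a central path inside the domain of a barrier.

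\subsection{Reformulations of linear programs}
Write $z=(x,\lambda,s)$ and
\[
\rho(z):=(c^Tx-b^T\lambda,\;Ax-b,\;A^T\lambda+s-c).
\]
Then $z$ is optimal for \eqref{eq:P} and \eqref{eq:D} exactly when
\begin{equation}\tag{OC}\label{eq:OC}
\rho(z)=0,\qquad x\ge0,\qquad s\ge0 .
\end{equation}

\paragraph{Penalty reformulation.} Newton-type methods for piecewise quadratic penalties were studied by Han (see \cite{BW}) and Mangasarian~\cite{Ma}. Otemissov and Abdikarimova~\cite{OA} proposed the convex, twice continuously differentiable function
\[
f_q(z)=\tfrac12\|\rho(z)\|_2^2+\frac1{q(q-1)}\sum_{j=1}^n\bigl(\max\{-x_j,0\}^q+\max\{-s_j,0\}^q\bigr),\qquad q>2,
\]
whose zeros are the solutions of \eqref{eq:OC}. It has no penalty parameter and permits any starting point. Its Hessian can be singular, so Newton's method has to be regularized. For $q=3$ and a bounded optimal set, they prove that $O(\epsilon^{-3/2})$ regularized steps satisfy \eqref{eq:OC} to accuracy $\epsilon$, with a constant that depends on the instance. They ask for better rates and for extensions to more general problems.

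\paragraph{Multiplicative and shifted barrier reformulations.} Iri and Imai~\cite{II} minimize a convex multiplicative version of Karmarkar's potential: a power of the optimality gap divided by the product of the slacks. Newton's method with a line search is polynomial on this function \cite{Ir} and takes $O(nL)$ iterations \cite{SZ}. Related projective Newton methods appear in \cite{BL,GV}. Shifted barriers \cite{Fr,Po} admit infeasible points by relaxing the inequalities by an amount that the algorithm controls. Recent work \cite{DN,Ne26} reduces linear and conic problems to the minimization of one self-concordant function by damped or path-following Newton schemes. The functions in this group are defined only on part of the space. We are not aware of an earlier polynomial bound for Newton's method on an exact convex reformulation that is finite everywhere.

\subsection{Our contributions}
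Let $r(z):=\max\{\|\rho(z)\|_2,\,\max_j(-x_j),\,\max_j(-s_j)\}$ be the violation of \eqref{eq:OC}. We propose the merit function
\begin{equation}\label{eq:MFLP}
F(z):=\inf_{0<\sigma<1/r(z)}\Bigl[\sigma^{8n+8}\bigl(1-\sigma^2\|\rho(z)\|_2^2\bigr)\prod_{j=1}^n(1+\sigma x_j)(1+\sigma s_j)\Bigr]^{-16},
\end{equation}
with $1/0=\infty$. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:LP}) is that the iteration $z^{k+1}=z^k-\nabla^2F(z^k)^{-1}\nabla F(z^k)$ satisfies
\begin{equation}\label{eq:headline}
r(z^k)\le\frac54\,D\exp\Bigl(-\frac{k}{512(n+1)}\Bigr)
\end{equation}
for every starting point $z^0$ and every optimal solution $z^*$, where
\[
D:=\max\{\|\rho(z^0)\|_2,\;\|x^0-x^*\|_\infty,\;\|s^0-s^*\|_\infty\}.
\]

In the variable $1/\sigma$, the expression under the infimum is a function of Iri--Imai type for the problem of minimizing the violation, and it is convex for the same reason as in \cite{II}. We add three ingredients. Minimizing out the shift gives an exact merit function on the whole space. The exponents make the unit step safe. Finally, a Lyapunov function different from $F$ controls the violation even when the optimal set is unbounded.

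\paragraph{Strengths.} The formulation has the following properties.
\begin{enumerate}
\item $F$ is convex and twice continuously differentiable on $\R^{2n+m}$. It vanishes exactly on the optimal set, and its Hessian is positive definite everywhere else.
\item The rate in \eqref{eq:headline} depends only on $n$, and the only assumption is that an optimal solution exists.
\item The starting point enters only through $D$. A good warm start is therefore useful even if it is infeasible or badly centred.
\item A single minimization, with $O(nL)$ iterations, leads to an optimal solution or an infeasibility certificate for any program with integer data (Corollary~\ref{cor:int}).
\item The proof applies to all cones with a logarithmically homogeneous self-concordant barrier. In particular it gives a convex merit function for the convex case of the quadratic program considered in \cite[Section~6]{OA}, where the proposed function is nonconvex.
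\end{enumerate}

\paragraph{Weaknesses.} It also has limitations.
\begin{enumerate}
\item The bound is proportional to $n$, whereas path-following methods achieve $\sqrt n$.
\item $F$ is defined by a scalar minimization, and its values span a very large range.
\item The constants are large and the analysis assumes exact arithmetic. We make no claim about practical performance.
\end{enumerate}

\paragraph{Addressing the first weakness.} The linear dependence is not specific to our function. Theorem~\ref{thm:lower} shows that, for systems of linear inequalities, it is shared by every homogeneous merit function of the slacks in a broad class on which the pure Newton method is stable.

\paragraph{Addressing the second weakness.} The scalar problem is strictly convex, and its solution is known in advance up to a factor $5/4$. The value of $F$ cancels from the Newton system, which has the same form as the system in \cite{OA} up to a correction of rank three.

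\subsection{Outline}
Section~\ref{sec:merit} constructs the merit function and computes its Hessian. Section~\ref{sec:newton} proves the convergence bound, and Section~\ref{sec:lower} proves the lower bound. Sections~\ref{sec:summary} and~\ref{sec:future} give a summary and open questions. Quadratic and semidefinite programs are treated in Appendix~\ref{sec:app}.

\subsection{Notation and definitions}
Let $\K\subset\R^N$ be a closed, convex, pointed cone and fix $e\in\inte\K$. Define
\[
r(a):=\min\{t\ge0: a+te\in\K\},\qquad |a|_e:=\min\{t\ge 0: te\pm a\in\K\}.
\]
Then $|\cdot|_e$ is a norm, and $r(a)\le|a-a'|_e$ for all $a'\in\K$. For $\sigma>0$, we have $e+\sigma a\in\inte\K$ if and only if $\sigma<1/r(a)$.

Let $B$ be a self-concordant barrier for $\K$ with $B(tX)=B(X)-\nu\log t$ for $t>0$, where $\nu\ge1$. Thus $B$ is $C^3$ on $\inte\K$, has a positive definite Hessian, and tends to infinity at the boundary. The basic example is $\K=\R^N_+$, with $e$ the all-ones vector $\mathbf 1$, $B(X)=-\sum_i\log X_i$ and $\nu=N$. For $X\in\inte\K$ put
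\[
y(X):=-\nabla B(X),\qquad \ip UV_X:=U^T\nabla^2B(X)V,\qquad \|V\|_X^2:=\ip VV_X .
\]
We use four standard facts; see \cite[Chapter~2]{NN} and \cite[Chapter~4]{Ne04}.
\begin{enumerate}[label=(B\arabic*)]
\item $y(X)^TV=\ip XV_X$ for all $V$, and $\|X\|_X^2=\nu$.
\item $\|V\|_X\le y(X)^TV$ for all $V\in\K$. In particular, $B$ does not increase along directions in $\K$.
\item If $h:=\|U\|_X<1$, then $X+U\in\inte\K$ and $(1-h)\|V\|_X\le\|V\|_{X+U}\le\|V\|_X/(1-h)$ for all $V$. Integrating along the segment gives
\begin{equation}\label{eq:taylor}
\bigl|y(X+U)^TV-y(X)^TV+\ip UV_X\bigr|\le\frac{h^2}{1-h}\,\|V\|_X .
\end{equation}
\item Let $\chi$ be a closed self-concordant function of one variable with $\chi''>0$. If $\xi:=|\chi'(t)|/\sqrt{\chi''(t)}<1$, then $\chi$ has a minimizer $t^*$, and $|t^*-t|\sqrt{\chi''(t)}\le\xi/(1-\xi)$.
\end{enumerate}

\section{The merit function}\label{sec:merit}
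We work with a general conic system
\begin{equation}\tag{CS}\label{eq:CS}
a(z):=Gz+a_0\in\K,
\end{equation}
where $G$ has full column rank, and we abbreviate $r(a(z))$ to $r(z)$.

Conditions \eqref{eq:OC} have this form. Let $\mathcal L=\{(t,v):t\ge\|v\|_2\}$ be the second-order cone, whose barrier $-\log(t^2-\|v\|_2^2)$ has parameter $2$. Take
\begin{equation}\label{eq:LPcone}
a(z)=\bigl(x,s,(0,\rho(z))\bigr),\quad \K=\R^{2n}_+\times\mathcal L,\quad e=\bigl(\mathbf 1,(1,0)\bigr),\quad \nu=2n+2 .
\end{equation}
Here $G$ has full column rank because $A$ has full row rank, and $r(z)$ is the violation defined in Section~\ref{sec:intro}.

Throughout, $p:=4\nu$. For $a\in\R^N$ and $0<\sigma<1/r(a)$ let
\[
\chi_a(\sigma):=B(e+\sigma a)-p\log\sigma .
\]
This is a closed self-concordant function of $\sigma$ with $\chi_a''>0$. The merit function is
\begin{equation}\tag{MF}\label{eq:MF}
F(z):=P(a(z)),\qquad P(a):=\exp(16\,\phi(a)),\qquad \phi(a):=\inf_\sigma\chi_a(\sigma),
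\end{equation}
with $\exp(-\infty)=0$. For the data \eqref{eq:LPcone} it equals \eqref{eq:MFLP}. Rescaling $\sigma$ shows that $P$ is positively homogeneous of degree $16p$.

\begin{lemma}\label{lem:sigma}
If $a\in\K$, then $P(a)=0$. If $a\notin\K$, then $P(a)>0$ and $\chi_a$ has a unique minimizer $\sigma=\sigma(a)$, which is a $C^2$ function of $a$. With $X=X(a):=e+\sigma a$,
\begin{equation}\label{eq:stat}
\ip X{\sigma a}_X=-p,\qquad \ip Xe_X=5\nu,\qquad r(a)<\frac1\sigma\le\frac54\,r(a).
\end{equation}
\end{lemma}
\begin{proof}
If $a\in\K$, then (B2) gives $\chi_a(\sigma)\le B(e)-p\log\sigma$, which tends to $-\infty$ as $\sigma\to\infty$. If $a\notin\K$, then $\chi_a$ tends to $+\infty$ at both ends of $(0,1/r(a))$. Since $\chi_a''>0$, the minimizer is unique, and it is $C^2$ by the implicit function theorem.

By (B1), the equation $\sigma\chi_a'(\sigma)=0$ is the first identity in \eqref{eq:stat}. The second follows from $e=X-\sigma a$. Finally $a+r(a)e\in\K$, so (B2) gives $0\le\sigma\ip X{a+r(a)e}_X=-4\nu+5\nu\sigma r(a)$.
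\end{proof}

\begin{corollary}
A point $z$ solves \eqref{eq:CS} if and only if $F(z)=0$. If \eqref{eq:CS} is solvable, its solutions are exactly the minimizers of $F$.
\end{corollary}

\subsection{Detecting infeasibility}\label{sec:infeas}
When it is not known whether an optimal solution exists, we use the homogeneous formulation of \cite{XHY} with one normalizing equation:
\begin{equation}\tag{HS}\label{eq:HS}
\begin{gathered}
c^Tx-b^T\lambda+\kappa=0,\qquad Ax=b\tau,\qquad A^T\lambda+s=c\tau,\\
\tau+\kappa=1,\qquad x,s,\tau,\kappa\ge0 .
\end{gathered}
\end{equation}
Without the normalization, this system always has a solution with $\tau+\kappa>0$ \cite{XHY,YTM}. Hence \eqref{eq:HS} is solvable for all data $A,b,c$. Its equations imply $x^Ts+\tau\kappa=0$, so every solution is of one of two kinds.
\begin{enumerate}
\item If $(\tau,\kappa)=(1,0)$, then $(x,\lambda,s)$ is optimal for \eqref{eq:P} and \eqref{eq:D}.
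\item If $(\tau,\kappa)=(0,1)$, then $Ax=0$, $A^T\lambda\le0$ and $b^T\lambda-c^Tx=1$. So either $b^T\lambda>0$ and $\lambda$ certifies that \eqref{eq:P} is infeasible, or $c^Tx<0$ and $x$ certifies that \eqref{eq:D} is infeasible.
\end{enumerate}
As in \eqref{eq:LPcone}, system \eqref{eq:HS} is an instance of \eqref{eq:CS}, now with $\nu=2n+4$. Its solution set can be unbounded, which our analysis allows.

\subsection{The Hessian of the merit function}
Fix $a\notin\K$, with $\sigma$ and $X$ as in Lemma~\ref{lem:sigma}. In this section and the next, inner products and norms without a subscript are taken at $X$. For a direction $\Delta\in\R^N$ define
\begin{equation}\label{eq:defs}
\gamma:=\frac{\nabla\sigma(a)^T\Delta}{\sigma},\qquad W:=\sigma\Delta+\gamma\sigma a,\qquad \omega:=\frac{\ip XW}{p},\qquad \ell:=\ip X{\sigma\Delta}.
\end{equation}
Thus $\gamma$ and $W$ are the derivatives of $\log\sigma(a)$ and $X(a)$ along $\Delta$.

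\begin{lemma}\label{lem:hess}
We have
\begin{equation}\label{eq:ident}
\ip We=0,\qquad \ip W{\sigma a}=p\omega,\qquad \gamma=\ell/p-\omega .
\end{equation}
Moreover, for every $V\in\R^N$,
\begin{align}
V^T\nabla P(a)&=-16P(a)\,\sigma\ip XV,\label{eq:grad}\\
V^T\nabla^2P(a)\Delta&=16P(a)\,\sigma\ip{W+(16\ell-\gamma)X}{V},\label{eq:hess}\\
\Delta^T\nabla^2P(a)\Delta&=16P(a)\bigl(\|W\|^2+p\omega^2+(16-1/p)\ell^2\bigr).\label{eq:quad}
\end{align}
\end{lemma}
\begin{proof}
Differentiating $y(X(a))^Te=5\nu$ along $\Delta$ gives $\ip We=0$. Since $\sigma a=X-e$, the second identity follows. The third follows from $p\omega=\ip X{\sigma\Delta}+\gamma\ip X{\sigma a}=\ell-p\gamma$.

Because $\chi_a'(\sigma)=0$, we have $\nabla\phi(a)=-\sigma y(X)$, which gives \eqref{eq:grad}. The derivatives of $P$, $\sigma$ and $y(X)$ along $\Delta$ are $-16\ell P$, $\gamma\sigma$ and $-\nabla^2B(X)W$. The product rule now gives \eqref{eq:hess}. For $V=\Delta$, use $\sigma\Delta=W-\gamma\sigma a$ to obtain
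\[
\ip{W+(16\ell-\gamma)X}{\sigma\Delta}=\|W\|^2-\gamma(p\omega+\ell)+16\ell^2 .
\]
Substituting $\gamma=(\ell-p\omega)/p$ yields \eqref{eq:quad}.
\end{proof}

\begin{theorem}\label{thm:convex}
The functions $P$ and $F$ are convex and twice continuously differentiable on the whole space. Each has a positive definite Hessian wherever it is nonzero.
\end{theorem}
\begin{proof}
Since $G$ has full column rank, it suffices to treat $P$. Let $a\notin\K$. The form \eqref{eq:quad} is nonnegative. If it vanishes, then $W=0$ and $\omega=\ell=0$, so $\gamma=0$ and $\Delta=0$. Thus $\nabla^2P(a)\succ0$.

Next we bound $P$ and its derivatives in terms of $r=r(a)$. Since $e+a/(2r)\in e/2+\K$, we have $\phi(a)\le B(e/2)+p\log(2r)$, and so $P(a)=O(r^{16p})$. Let $|\Delta|_e\le1$. Applying (B2) to $e\pm\Delta\in\K$ and using \eqref{eq:stat}, we get $\|\Delta\|\le5\nu$ and $|\ip X\Delta|\le5\nu$. The function $a'\mapsto\chi_{a'}(\sigma(a))$ lies above $\phi$ near $a$ and touches it at $a$. Hence $\Delta^T\nabla^2\phi(a)\Delta\le\sigma^2\|\Delta\|^2$. As $\sigma<1/r$, it follows that
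\[
|\Delta^T\nabla P(a)|\le16P(a)\,\frac{5\nu}{r},\qquad 0\le\Delta^T\nabla^2P(a)\Delta\le16\cdot17\,P(a)\Bigl(\frac{5\nu}r\Bigr)^2 .
\]
So $P$, $\nabla P$ and $\nabla^2P$ are all $O(r^2)$ as $r\to0$, uniformly outside $\K$. Since $r(a)\le|a-a'|_e$ for $a'\in\K$, the function $P$ is twice differentiable at every point of $\K$, with zero gradient and Hessian, and its Hessian is continuous there. The Hessian is positive semidefinite everywhere, so $P$ is convex.
\end{proof}

\section{Pure Newton method to minimize the merit function}\label{sec:newton}
By Theorem~\ref{thm:convex}, the Newton step is defined at every point that is not a solution. Algorithm~\ref{alg} takes this step in full and keeps no information other than the current iterate.

\begin{algorithm}[ht]
\caption{Pure Newton method}\label{alg}
\begin{algorithmic}[1]
\State Choose any $z^0$. If $z^0$ solves \eqref{eq:CS}, stop.
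\For{$k=0,1,\dots$}
\State $z^{k+1}=z^k-\nabla^2F(z^k)^{-1}\nabla F(z^k)$, with $F$ defined in \eqref{eq:MF}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{One Newton step}
Let $a=a(z)\notin\K$, let $z^+$ be the next iterate, and put $a^+:=a(z^+)$. From now on the quantities in \eqref{eq:defs} refer to $\Delta:=a^+-a$. We also set
\[
\eta:=1-(16-1/p)\ell .
\]
The first lemma bounds the step and relates it to an arbitrary point $z^*$.

\begin{lemma}\label{lem:step}
We have $\ell\ge0$, $0\le\eta\le1$ and
\begin{equation}\label{eq:sizes}
\|W\|^2\le\ell\eta\le\min\Bigl\{\frac{4\eta}{63},\frac1{63}\Bigr\},\qquad |\omega|\le\frac12\sqrt{\frac{\ell\eta}p},\qquad|\gamma|\le\frac1{20}.
\end{equation}
For every $z^*$, with $a^*:=a(z^*)$,
\begin{equation}\label{eq:key}
\ip W{a^*}=(\eta-\omega)\ip X{a^*}+\eta\,p/\sigma .
\end{equation}
\end{lemma}
\begin{proof}
The Newton equation says that $V^T(\nabla^2P(a)\Delta+\nabla P(a))=0$ for all $V$ in the range of $G$. Taking $V=\Delta$ and using \eqref{eq:grad} and \eqref{eq:quad}, we get
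\[
\|W\|^2+p\omega^2+(16-1/p)\ell^2=\ell .
\]
Hence $0\le\ell\le1/(16-1/p)$, which gives $0\le\eta\le1$, and $\|W\|^2\le\ell\eta$. As $p\ge4$, we have $16-1/p\ge63/4$. Therefore $\ell\le4/63$ and $\ell\eta\le\ell(1-63\ell/4)\le1/63$. By the Cauchy--Schwarz inequality, $|\omega|\le\sqrt\nu\,\|W\|/p=\|W\|/(2\sqrt p)$. Consequently $|\gamma|\le\ell/p+|\omega|\le1/63+1/(4\sqrt{63})<1/20$.

By \eqref{eq:ident}, $1+\gamma-16\ell=\eta-\omega$. So \eqref{eq:grad} and \eqref{eq:hess} turn the Newton equation into $\ip{W-(\eta-\omega)X}V=0$. Taking $V=a^*-a$ and using \eqref{eq:stat} and \eqref{eq:ident},
\[
\ip{W-(\eta-\omega)X}{a^*}=\ip{W-(\eta-\omega)X}{a}=\frac{p\omega+(\eta-\omega)p}\sigma=\frac{\eta p}\sigma.\qedhere
\]
\end{proof}

The second lemma estimates the new minimizer $\sigma^+:=\sigma(a^+)$ and the new point $X^+:=X(a^+)$. All nonlinear errors are small multiples of $\eta$.

\begin{lemma}\label{lem:new}
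We have $0<r(a^+)\le2r(a)$ and
\begin{align}
\frac1{\sigma^+}&\le\Bigl(1+\frac\eta8\Bigr)\frac{1-\gamma}\sigma,\label{eq:newsigma}\\
y(X^+)^TV&\le\Bigl(1+\frac\eta8\Bigr)\Bigl[\Bigl(1+\frac\eta{10}\Bigr)\ip XV-\frac{\ip WV}{1-\gamma}\Bigr]\quad\text{for all }V\in\K.\label{eq:newy}
\end{align}
\end{lemma}
\begin{proof}
We first predict $\sigma^+$ by $\tilde\sigma:=\sigma/(1-\gamma)$. By \eqref{eq:defs},
\[
\tilde X:=e+\tilde\sigma a^+=X+\frac W{1-\gamma}.
\]
Let $h:=\|W\|/(1-\gamma)$. By \eqref{eq:sizes}, $1-\gamma-\|W\|>0.82$. So $h<1$, $\tilde X\in\inte\K$, and
\begin{equation}\label{eq:h}
\frac{h^2}{(1-h)^2}=\frac{\|W\|^2}{(1-\gamma-\|W\|)^2}\le\frac32\,\ell\eta\le\min\Bigl\{\frac{2\eta}{21},\frac1{42}\Bigr\}.
\end{equation}
For $V\in\K$, inequalities \eqref{eq:taylor}, \eqref{eq:h} and (B2) give
\begin{equation}\label{eq:pred}
y(\tilde X)^TV\le\Bigl(1+\frac\eta{10}\Bigr)\ip XV-\frac{\ip WV}{1-\gamma}.
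\end{equation}

We now bound the error of the prediction. For $\chi:=\chi_{a^+}$, (B1) and \eqref{eq:stat} give
\begin{align*}
\tilde\sigma\chi'(\tilde\sigma)&=-y(\tilde X)^T(\tilde X-e)-p=\bigl(y(\tilde X)-y(X)\bigr)^Te,\\
\Lambda^2:=\tilde\sigma^2\chi''(\tilde\sigma)&=p+\|\tilde X-e\|_{\tilde X}^2 .
\end{align*}
Since $\ip We=0$, (B3) yields
\[
|\tilde\sigma\chi'(\tilde\sigma)|\le\frac{h^2}{1-h}\|e\|_X\le\frac{h^2}{(1-h)^2}\|e\|_{\tilde X}.
\]
Also $\|e\|_{\tilde X}\le\frac12\sqrt p+\|\tilde X-e\|_{\tilde X}\le\sqrt{5/4}\,\Lambda$. Together with \eqref{eq:h}, this shows that
\[
\xi:=\frac{|\chi'(\tilde\sigma)|}{\sqrt{\chi''(\tilde\sigma)}}\le\min\{0.107\,\eta,\;0.027\}.
\]
By (B4), $\chi$ has a minimizer, so $a^+\notin\K$ by Lemma~\ref{lem:sigma}. Moreover $|\sigma^+/\tilde\sigma-1|\,\Lambda\le\xi':=\xi/(1-\xi)$, where
\[
\frac1{1-\xi'}=1+\frac\xi{1-2\xi}\le1+\frac\eta8 .
\]
As $\Lambda\ge1$, we get $\sigma^+\ge(1-\xi')\tilde\sigma$, which proves \eqref{eq:newsigma}.

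Next, $X^+-\tilde X=(\sigma^+/\tilde\sigma-1)(\tilde X-e)$, so $\|X^+-\tilde X\|_{\tilde X}\le\xi'$. Applying \eqref{eq:taylor} and (B2) at $\tilde X$, we obtain for $V\in\K$
\[
y(X^+)^TV\le\Bigl(1+\xi'+\frac{\xi'^2}{1-\xi'}\Bigr)y(\tilde X)^TV=\frac{y(\tilde X)^TV}{1-\xi'}.
\]
With \eqref{eq:pred}, this proves \eqref{eq:newy}. Finally, \eqref{eq:stat} and \eqref{eq:newsigma} give $r(a^+)<1/\sigma^+\le\frac98\cdot\frac{21}{20}\cdot\frac54\,r(a)<2r(a)$.
\end{proof}

\subsection{Global convergence and its rate}
A small value of $F$ does not by itself imply a small violation. For $\K=\R^2_+$, for instance, $P(-1,t)\to0$ as $t\to\infty$, although $r(-1,t)=1$. We therefore fix a solution $z^*$, put $a^*=a(z^*)$, and measure progress by
\begin{equation}\label{eq:Psi}
\Psi(a):=\frac{E(a)}{\sigma},\qquad E(a):=y(X)^T(a^*-a)=y(X)^Ta^*+\frac p\sigma .
\end{equation}
For the nonnegative orthant, $E(a)/(5\nu)$ is a weighted average of the entries of $a^*-a$.

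\begin{theorem}\label{thm:main}
Let $z^*$ be any solution of \eqref{eq:CS}, let $z^0$ be any point that is not a solution, and put $D:=|G(z^0-z^*)|_e$. Then the iterates of Algorithm~\ref{alg} are well defined and satisfy, for all $k\ge0$,
\[
r(z^k)\le\frac54\sqrt{r(z^0)D}\;\exp\Bigl(-\frac k{256\nu}\Bigr)\le\frac54\,D\exp\Bigl(-\frac k{256\nu}\Bigr).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:new}, $a(z^k)\notin\K$ for all $k$, so every step is defined. We show that each step multiplies $\Psi$ by at most $\exp(-1/(128\nu))$.

Write $E=E(a)$ and $\beta:=\ip X{a^*}$. Since $a^*\in\K$, we have $\beta\ge0$, and $E=\beta+p/\sigma$. Identity \eqref{eq:key} becomes
\[
\ip W{a^*}=\eta E-\omega\beta .
\]
Add \eqref{eq:newy} with $V=a^*$ to $p$ times \eqref{eq:newsigma}. Using $-\gamma\le|\omega|$ and $0.95\le1-\gamma\le1.05$, we get
\begin{align*}
\frac{E(a^+)}{1+\eta/8}&\le\beta+\frac{\eta\beta}{10}-\frac{\eta E-\omega\beta}{1-\gamma}+(1-\gamma)\frac p\sigma\\
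&\le E\Bigl(1+\frac\eta{10}-\frac\eta{1.05}+\frac{|\omega|}{0.95}\Bigr)\le E\,\bigl(1-0.85\,\eta+1.06\,|\omega|\bigr).
\end{align*}
Multiply by \eqref{eq:newsigma}, and use $1+t\le\exp t$ and $-\gamma\le-\ell/p+|\omega|$:
\[
\log\frac{\Psi(a^+)}{\Psi(a)}\le\frac\eta4-\gamma-0.85\,\eta+1.06\,|\omega|\le-\frac\ell p-0.6\,\eta+2.06\,|\omega| .
\]
By \eqref{eq:sizes}, $2.06\,|\omega|\le1.03\sqrt{\ell\eta/p}\le\ell/(2p)+0.54\,\eta$. Since $p\ge4$ and $16\ell+\eta=1+\ell/p\ge1$, we conclude that
\[
\log\frac{\Psi(a^+)}{\Psi(a)}\le-\frac\ell{2p}-0.06\,\eta\le-\frac{16\ell+\eta}{32p}\le-\frac1{128\nu}.
\]

It remains to compare $\Psi$ with $r$. By \eqref{eq:Psi} and \eqref{eq:stat}, $\Psi(a)\ge p/\sigma^2\ge p\,r(a)^2$. At the starting point, $De-(a^*-a(z^0))\in\K$, so (B2) and \eqref{eq:stat} give $E(a(z^0))\le5\nu D$. Hence
\[
\Psi(a(z^0))\le5\nu D\cdot\tfrac54\,r(z^0)=\tfrac{25}{16}\,p\,D\,r(z^0).
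\]
Thus $r(z^k)^2\le\frac{25}{16}D\,r(z^0)\exp(-k/(128\nu))$, which is the first inequality. The second follows from $r(z^0)\le D$.
\end{proof}

\begin{corollary}\label{cor:LP}
Suppose that \eqref{eq:P} and \eqref{eq:D} have an optimal solution $z^*$. From any starting point, Algorithm~\ref{alg} applied to \eqref{eq:MFLP} satisfies \eqref{eq:headline}. In particular, for all $k\ge512(n+1)\log(5D/(4\epsilon))$,
\begin{gather*}
|c^Tx^k-b^T\lambda^k|\le\epsilon,\qquad\|Ax^k-b\|_2\le\epsilon,\qquad\|A^T\lambda^k+s^k-c\|_2\le\epsilon,\\
x_j^k\ge-\epsilon\quad\text{and}\quad s_j^k\ge-\epsilon\quad\text{for }j=1,\dots,n.
\end{gather*}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to \eqref{eq:LPcone}. Since $\rho(z^*)=0$, the norm $|G(z^0-z^*)|_e$ equals the quantity $D$ in \eqref{eq:headline}.
\end{proof}

\begin{rem}
By Hoffman's error bound \cite{Ho}, the distance from $z^k$ to the optimal set is at most a data-dependent multiple of $r(z^k)$. It therefore decays at the same rate.
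\end{rem}

\begin{corollary}\label{cor:int}
Let $A,b,c$ be integral with total encoding length $L$. Started at the origin and applied to \eqref{eq:HS}, Algorithm~\ref{alg} reaches in $O(nL)$ iterations a point that can be rounded, in polynomially many arithmetic operations, to an exact optimal solution or to a certificate that \eqref{eq:P} or \eqref{eq:D} is infeasible.
\end{corollary}
\begin{proof}
System \eqref{eq:HS} is solvable, and by Hadamard's inequality all subdeterminants of its data are at most $2^{O(L)}$ in absolute value. By Cramer's rule it has a solution for which $D\le2^{O(L)}$. The standard rounding procedure for linear inequalities \cite{GL} turns a point with violation at most $2^{-CL}$, for a sufficiently large absolute constant $C$, into an exact solution. Theorem~\ref{thm:main} gives this accuracy in $O(nL)$ iterations, and Section~\ref{sec:infeas} interprets the solution.
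\end{proof}

\subsection{Solving the linear system}
For \eqref{eq:MFLP}, an iteration begins by finding the root $\sigma$ of the increasing function $\chi_a'$ in the interval $[4/(5r),1/r)$. Once $\|\rho(z)\|_2$ is known, each evaluation of $\chi_a'$ costs $O(n)$ operations.

Dividing the Newton system by $16F(z)\sigma^2$ removes the value of $F$. By \eqref{eq:hess} and the identity $W-\gamma X=\sigma\Delta-\gamma e$, the resulting matrix differs from $G^T\nabla^2B(X)G$ by a matrix of rank at most two. Let $H$ be the constant Hessian of $\frac12\|\rho(z)\|_2^2$. Up to one more rank-one term, $G^T\nabla^2B(X)G$ equals
\[
\frac{2}{1-\sigma^2\|\rho(z)\|_2^2}\,H+\diag\bigl((1+\sigma x_j)^{-2},\,0_m,\,(1+\sigma s_j)^{-2}\bigr).
\]
This is a positive definite diagonal perturbation of a multiple of $H$. The block elimination of \cite[Section~3.3]{OA} reduces it to Cholesky factorizations of orders $n$ and $m$; the zero diagonal block causes no difficulty because $A$ has full row rank. With the Woodbury formula for the low-rank terms, the Newton system is solved in $O(m^3+n^3)$ operations.

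\section{A lower bound for other merit functions}\label{sec:lower}
We now take $\K=\R^N_+$ and $e=\mathbf 1$, so that \eqref{eq:CS} is a system of $N$ linear inequalities. Theorem~\ref{thm:main} gives $O(N)$ iterations per digit of accuracy. We ask whether another function of the slacks could do better. In this section $P$ denotes any function of the following kind.

\begin{definition}
A function $P:\R^N\to[0,\infty)$ is \emph{admissible} if it is convex, twice continuously differentiable and positively homogeneous of some degree $q\ge3$, vanishes exactly on $\R^N_+$, and has a positive definite Hessian elsewhere.

It is \emph{stable} if there is a $t_0\in(0,1]$ with the following property. For every solvable system \eqref{eq:CS} in two variables and every $z$ with $\|a(z)\|_\infty\le2$ and $0<r(z)\le t_0$, the pure Newton step on $P(a(\cdot))$ gives $r(z^+)\le1$.
\end{definition}

Stability is a weak requirement, since $t_0$ may depend on $P$ and $N$ in any way. If it fails, a single step can raise an arbitrarily small violation above $1$. The function in \eqref{eq:MF} is admissible by Theorem~\ref{thm:convex} and stable by Lemma~\ref{lem:new}.

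\begin{theorem}\label{thm:lower}
Let $P$ be admissible and stable. Let $z^k$ be the pure Newton iterates on $P(a(\cdot))$ for any system \eqref{eq:CS}, with $r(z^0)>0$. Suppose that $J$ is a nonempty set of indices with $\inf_k\min_{i\in J}a_i(z^k)>0$. Then there is a $C>0$, independent of $k$, such that
\[
r(z^k)\ge C\exp\bigl(-2100\,k/|J|\bigr)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The proof shows that stability forces each inactive inequality to add a constant to the order at which $P$ vanishes. This counting is reminiscent of the proof that a self-concordant barrier for $\R^N_+$ has parameter at least $N$ \cite[Section~2.3]{NN}, but no bound on third derivatives is assumed here.

\begin{proof}
The function $P^{1/q}$ is the gauge of the convex set $\{P\le1\}$, so it is convex and subadditive. As it vanishes on $\R^N_+$, the function $P$ is nonincreasing in each coordinate. At a point $a\notin\R^N_+$, we use the inner product $\ip UV=U^T\nabla^2P(a)V$ and its norm $\|\cdot\|$. We write $e_i$ for the coordinate vectors.

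\emph{Step 1: a Newton step reduces $P$ by a factor of at most $8$.} Euler's identities give $\nabla P(a)^Ta=qP(a)$ and $\nabla^2P(a)a=(q-1)\nabla P(a)$. So the Newton step in the full space $\R^N$ is
\[
d:=-\frac a{q-1},\qquad\text{with}\qquad\|d\|^2=\frac q{q-1}P(a).
\]
For a system \eqref{eq:CS}, the change $\Delta$ in the slacks is the orthogonal projection of $d$ onto the range of $G$. Hence $-\nabla P(a)^T\Delta=\|\Delta\|^2\le\|d\|^2$. Convexity of $P^{1/q}$ then gives
\begin{equation}\label{eq:eight}
P(a+\Delta)\ge\Bigl(1-\frac1{q-1}\Bigr)^qP(a)\ge\frac18P(a).
\end{equation}

\emph{Step 2: stability forces curvature.} For $t>0$ and $u\in[1,2]^J$, let $a[t,u]$ have entries $u_i$ for $i\in J$ and $-t$ for $i\notin J$. The set $J$ omits some index because $r(z^0)>0$, so $r(a[t,u])=t$. Let $a=a[t,u]$ with $t\le t_0$. We claim that
\begin{equation}\label{eq:curv}
\partial_i^2P(a)\ge P(a)/144\qquad\text{for all but at most one }i\in J.
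\end{equation}

Let $\alpha_i$ be the sine of the angle between $e_i$ and $d$. Choose $j\in J$ with $\alpha_j$ maximal, and fix $i\in J\setminus\{j\}$. Let $d'$ be the component of $d$ orthogonal to $e_j$, so that $\|d'\|=\alpha_j\|d\|$. Put $f:=\nabla^2P(a)^{-1}e_i$. Then $\ip fV=V_i$ for all $V$. In particular $f\perp e_j$ and $\ip f{d'}=d_i<0$.

The sine of the angle between two lines is the norm of the difference of the orthogonal projections onto them, so it satisfies the triangle inequality. The component of $e_i$ orthogonal to $e_j$ therefore has norm at most $(\alpha_i+\alpha_j)\|e_i\|\le2\alpha_j\|e_i\|$. Thus $1=\ip f{e_i}\le2\alpha_j\|f\|\|e_i\|$, and
\[
\|f\|\,\|d'\|\ge\frac{\|d\|}{2\|e_i\|}.
\]
Let $v$ be the unit vector in the direction of $d'/\|d'\|-f/\|f\|$. It is orthogonal to $e_j$. The projection of $d$ onto the plane spanned by $v$ and $e_j$ has $i$th entry
\[
\ip{d'}v\ip fv=\tfrac12\bigl(\ip f{d'}-\|f\|\|d'\|\bigr)\le-\frac{\|d\|}{4\|e_i\|}.
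\]

For small $\delta>0$, consider the system $a+z_1v+z_2(e_j+\delta\mathbf 1)\ge0$. Its matrix has rank two, and it is solved by $z_1=0$ and large $z_2$. By stability, its Newton step from $z=0$ satisfies $a_i+\Delta_i\ge-1$, so $\Delta_i\ge-3$. As $\delta\to0$, this step tends to the projection above. Hence $\|d\|\le12\|e_i\|$. Since $\|d\|^2\ge P(a)$ and $\|e_i\|^2=\partial_i^2P(a)$, this proves \eqref{eq:curv}.

\emph{Step 3: curvature forces a high order of vanishing.} Let $\theta:=1/3000$ and
\[
\Omega(u):=\prod_{i\in J}\bigl(\sin\pi(u_i-1)\bigr)^\theta,\qquad\mu(t):=\max_{u\in[1,2]^J}\Omega(u)P(a[t,u]).
\]
Fix $0<t\le t_0$. A maximizer $u$ lies in the interior of the cube. At $a[t,u]$ put $g_i:=-\partial_iP/P\ge0$. The first- and second-order conditions for maximizing $\log\Omega+\log P$ give $g_i=\theta\pi\cot\pi(u_i-1)$ and
\[
\frac{\partial_i^2P}P-g_i^2\le\frac{\theta\pi^2}{\sin^2\pi(u_i-1)}=\theta\pi^2+\frac{g_i^2}\theta .
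\]
For the indices in \eqref{eq:curv}, this yields $3001\,g_i^2\ge1/144-\pi^2/3000>0.0036$, so $g_i\ge1/1000$. By Euler's identity,
\[
t\,\frac{\partial}{\partial t}\log P(a[t,u])=q+\sum_{i\in J}u_ig_i\ge\frac{|J|}{1000}.
\]
The function $\mu$ is positive and convex, and $\Omega(u)\,\partial_tP(a[t,u])$ is a subgradient of $\mu$ at $t$. Hence $(\log\mu)'(t)\ge|J|/(1000\,t)$ for almost all $t\le t_0$. Integrating,
\begin{equation}\label{eq:order}
\mu(t)\le\mu(t_0)\,(t/t_0)^{|J|/1000}\qquad\text{for }0<t\le t_0 .
\end{equation}

\emph{Step 4: conclusion.} Multiplying $a_0$ and $z^0$ by a positive constant multiplies all iterates by that constant. So we may assume that $a_i(z^k)\ge3/2$ for all $i\in J$ and all $k$. Let $r_k:=r(z^k)$ and $\bar u:=(3/2,\dots,3/2)$. Then $a(z^k)\ge a[r_k,\bar u]$ and $\Omega(\bar u)=1$. Whenever $r_k\le t_0$, inequalities \eqref{eq:eight} and \eqref{eq:order} and the monotonicity of $P$ give
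\[
8^{-k}P(a(z^0))\le P(a(z^k))\le P(a[r_k,\bar u])\le\mu(t_0)\,(r_k/t_0)^{|J|/1000}.
\]
Since $1000\log8<2100$, the theorem follows.
\end{proof}

\begin{corollary}
For every admissible and stable $P$ on $\R^N$, $N\ge2$, there is a solvable system on which the pure Newton method needs $\Omega(N\log(1/\epsilon))$ iterations to reach $r\le\epsilon$ as $\epsilon\to0$. The same bound holds for every run that starts at a non-solution and converges to a solution with at least $N/2$ positive slacks.
\end{corollary}
\begin{proof}
For the first claim, take $a(z)=(z,1,\dots,1)$ and $z^0=-1$. For the second, discard finitely many iterates and let $J$ index the positive slacks of the limit.
\end{proof}

\section{Summary}\label{sec:summary}
We constructed a convex, twice continuously differentiable merit function on the whole space whose zeros are the solutions of a given conic system. Whenever a solution exists, the pure Newton method reduces the violation to $\epsilon$ in $O(\nu\log(D/\epsilon))$ iterations from any starting point. For linear programs, this replaces the $O(\epsilon^{-3/2})$ bound of \cite{OA} for a single unconstrained minimization by $O(n\log(D/\epsilon))$, and it removes both the regularization and the boundedness assumption. For linear inequalities, the rate is optimal up to a constant factor among admissible and stable functions of the slacks.

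\section{Future work}\label{sec:future}
Three questions remain open.
\begin{itemize}
\item[-] \textbf{A square-root bound.} Theorem~\ref{thm:lower} concerns unit steps and homogeneous functions of the slacks. It does not rule out $O(\sqrt n\log(D/\epsilon))$ iterations for a method with a line search, or for a merit function that exploits the primal-dual structure.
\item[-] \textbf{Convergence of the iterates.} For linear programs the distance to the optimal set tends to zero. We have not shown that the iterates converge when that set contains more than one point.
\item[-] \textbf{Inexact iterations.} A bound on bit complexity would require a version of Theorem~\ref{thm:main} that allows errors in $\sigma$ and in the Newton system.
\end{itemize}

\appendix
\section{Merit functions for quadratic and semidefinite programs}\label{sec:app}
\paragraph{Convex quadratic programs.} Consider minimizing $\frac12x^TQx+c^Tx$ over $x\ge0$, where $Q=R^TR$. A point $x$ is optimal exactly when $x\ge0$, $Qx+c\ge0$ and $\|Rx\|_2^2+c^Tx\le0$. These conditions are equivalent to
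\[
a(x):=\Bigl(x,\;Qx+c,\;\bigl(1-c^Tx,\,(2Rx,\,1+c^Tx)\bigr)\Bigr)\in\R^{2n}_+\times\mathcal L .
\]
This is an instance of \eqref{eq:CS} with $\nu=2n+2$.

\paragraph{Semidefinite programs.} In \eqref{eq:P} and \eqref{eq:D}, let $x$, $s$ and $c$ be symmetric $n\times n$ matrices, let $A$ be a surjective linear map, and replace nonnegativity by positive semidefiniteness. In \eqref{eq:LPcone}, replace each copy of $\R^n_+$ by the semidefinite cone, with barrier $-\log\det$ and with the identity matrix as the corresponding block of $e$. Again $\nu=2n+2$, for any $m$. The system is solvable exactly when both programs have optimal solutions and their values agree.

In both cases \eqref{eq:MF} is convex and twice continuously differentiable. If the system is solvable, Theorem~\ref{thm:main} shows that $O(n\log(D/\epsilon))$ pure Newton steps give $r\le\epsilon$. Neither Slater's condition nor strict complementarity is required.

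\end{document}
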